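# Rank Lifting and the Depth of Random Sign Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A frozen random network with a linear readout fits arbitrary targets on $k$ inputs exactly when it maps them to linearly independent features. If the lines spanned by the inputs form angles of at least $\theta$, one Gaussian layer of $O(k/\theta)$ sign neurons is known to suffice. We determine how far depth can improve this bound, for bias-free networks and worst-case inputs in dimension $d\ge3$. Let $R=\theta k^{1/(d-1)}$. For fixed $d$, fixed depth $L$ and large $k$, the least number of neurons with which a Gaussian sign network succeeds with probability $1/2$ is of order
$$\frac{\ln k}{\theta}+\frac{k}{R^{2^{1-L}}}.$$
No initialization with i.i.d. symmetric weights in each layer saves more than a logarithmic factor. When the depth is unrestricted and $d=o(\ln k)$, the Gaussian optimum is $(1+o(1))(k+\pi\ln k/\theta)$. In contrast, Gaussian ReLU networks need $\Omega(k/(R\sqrt{\ln k}))$ neurons at every depth. Thus the sign activation, which has been regarded as a worst case for this problem, can be polynomially cheaper than ReLU once there are two hidden layers.

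## 1 INTRODUCTION

Large neural networks can often interpolate their training data even when only the output layer is trained. This happens precisely when the matrix of hidden representations has full rank. The number of random neurons needed to reach full rank therefore measures how much overparameterization interpolation requires.

Drago et al. (2026) named this phenomenon *rank lifting*. They studied it for one Gaussian layer of sign neurons and $k$ inputs separated by an angle $\theta$. Their bound on the width is exponential in $k$ in general dimension, and Becchetti et al. (2026) reduced it to $O(k/\theta)$.

Drago et al. raise the question for one or more random layers, but analyze only one. They also argue that the sign, having only two values, should be the least favorable activation, and they report experiments in which ReLU needs fewer neurons. These two points turn out to be linked. A sign layer replaces a small angle by roughly its square root, whereas a ReLU layer does not increase angles on average. The difference is invisible in a shallow network, but it governs the cost of a deep one.

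**Our contributions.** We consider bias-free networks that must reach rank $k$ with probability at least $1/2$ on each $\theta$-separated set in $\mathbb R^d$, $d\ge3$. Write $R=\theta k^{1/(d-1)}$ and $\beta_l=2^{1-l}$.

- For $R\le1/4$ and i.i.d. symmetric weights in each layer, layer $l$ of a sign network needs $\Omega(\theta^{-\beta_l})$ neurons, and the last layer needs $\Omega(kR^{-\beta_L}/\ln k)$ (Theorem 4.2). Gaussian weights attain all these widths at once, up to a factor $O(\ln(kL))$ (Theorem 4.4).
- For Gaussian weights, fixed $d$ and $L$, and large $k$, the optimal number of neurons has exact order $\ln k/\theta+kR^{-\beta_L}$ (Theorem 4.6).
- For Gaussian weights, unrestricted depth and $d=o(\ln k)$, it is $(1+o(1))(k+\pi\ln k/\theta)$. In arbitrary dimension this formula is correct within a factor $2+o(1)$ (Theorem 4.8).
- With one Gaussian layer, on every input set, the rank of ReLU features is almost surely at least the rank of sign features minus one (Proposition 5.1). However, depth lowers the worst-case cost of Gaussian ReLU networks by at most a factor $O(\sqrt{\ln k})$ (Theorem 5.3).

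For example, let $\theta=1/k$ and $d\ge1+\log_2k$. Up to logarithmic factors, sign networks with one, two and three layers need $k^2$, $k^{3/2}$ and $k^{5/4}$ neurons, while ReLU networks need $k^2$ at every depth.

## 2 RELATED WORK

Memorization by threshold networks goes back to Baum (1988). For separated data, Vershynin (2020) and Rajput et al. (2021) use random layers as a preprocessing step. The latter use $\tilde O(1/\theta)$ Gaussian hyperplanes to give the inputs distinct codes, as our first layer does. Their remaining layers are built from the data and the labels, whereas all our hidden layers are independent of both. Dirksen et al. (2022) study two random ReLU layers, with the aim of separating one fixed dichotomy.

The closest works are Drago et al. (2026) and Becchetti et al. (2026), both on one layer. The former introduced the neuron-by-neuron analysis, and observed that a linear relation cannot survive the crossing of exactly one hyperplane in its support. The latter produce such crossings by coupling two nearby Gaussian vectors. They show that a sign, ReLU or leaky ReLU neuron leaves any proper subspace with probability at least $\theta/4\pi$. Our Lemma 4.3 is their argument with the individual angles retained. Their lower bounds treat $k$ and $\theta$ separately.

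The effect of a sign layer on one pair of inputs is well understood. Cho and Saul (2009) iterate the infinite-width map, and Jonasson et al. (2023) study the noise sensitivity of deep sign networks. Agarwal et al. (2021) show that depth improves the conditioning of kernel matrices for centered and normalized activations. Our concern is the optimal size of a finite network, and in particular lower bounds on it.

We borrow three further ideas. The division into blocks in Lemma 4.1 comes from Peres (2004). Lemma 4.7 is in the spirit of the rank bounds for design matrices of Barak et al. (2011). Our ReLU bound follows the principle that random ReLU networks neither stretch curves nor break them often (Hanin and Rolnick, 2019; Hanin et al., 2022).

## 3 PRELIMINARIES AND PROBLEM

The letters $c,C$ denote positive constants, which are absolute unless stated otherwise and may change between occurrences.

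**Problem Definition.** The inputs are unit vectors $x_1,\dots,x_k\in\mathbb R^d$, with $d\ge3$ and $k\ge4$. They form the columns of $X$. We write $\psi(y,y')\in[0,\pi/2]$ for the angle between the *lines* spanned by $y$ and $y'$, and set $\psi_{ij}=\psi(x_i,x_j)$. The inputs are *$\theta$-separated* if $\psi_{ij}\ge\theta>0$ for all $i\ne j$. We consider only triples $(k,\theta,d)$ for which such inputs exist.

A sign network with widths $n_1,\dots,n_L$ computes
$$Y_0=X,\qquad Y_l=\operatorname{sign}(W_lY_{l-1})\in\{\pm1\}^{n_l\times k},$$
where $\operatorname{sign}(0)=1$ and all weights are independent. The network is *symmetric* if the entries of each $W_l$ share a symmetric law, which may depend on $l$. It is *Gaussian* if these laws are $\mathcal N(0,1)$. It *lifts* $X$ if $\operatorname{rank}Y_L=k$.

Let $N_L$ be the least value of $n_1+\dots+n_L$ for which the Gaussian network lifts each $\theta$-separated $X$ with probability at least $1/2$. Let $N_*=\min_LN_L$. Clearly $N_*\ge k$. We ask: *how do $N_L$ and $N_*$ depend on $k$, $\theta$ and $d$?* Throughout,
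$$m=d-1,\qquad R=\theta k^{1/m},\qquad \beta_l=2^{1-l}.$$

**Packings.** Let $\theta\le r\le\pi/2$, and orient toward $x_i$ all inputs with $\psi_{ij}\le r$. The open caps of radius $\theta/2$ around them are disjoint and lie in a cap of radius $3r/2$. Comparing volumes gives
$$\#\{j:\psi_{ij}\le r\}\le(3r/\theta)^m. \tag{1}$$
This then holds for larger $r$ as well. Hence $R<5$, and the $t$-th nearest neighbor of any input is at line angle at least $\theta t^{1/m}/3$.

**A crowded input set.** Suppose $R\le1/4$, and let $m'=\min\{m,\lceil\log_2k\rceil\}$. Take the ball in $\mathbb R^{m'}$ centered at the origin with radius $\theta k^{1/m'}\le2R$. By volume, every maximal subset with mutual distances at least $\theta$ has at least $k$ points. Choose $k$ such points, starting with the origin and a point of norm $\theta$, and map them to the sphere by $a\mapsto(\sqrt{1-|a|^2},a)$.

The images lie within angle $\pi/6$ of the pole, so their angles equal their line angles. They form a $\theta$-separated set $X^\circ$ with
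$$\psi_{12}\le2\theta,\qquad \psi_{1i}\le3R\ \text{ for all }i,\qquad \operatorname{rank}X^\circ\le\log_2k+2. \tag{2}$$

**Split neurons.** A neuron *splits* a set of inputs if the sign of its pre-activation is not constant on that set. The other sign neurons give constant rows. A sign network that lifts $X$ therefore has at least $k-1$ splitting neurons in its last layer.

**Lemma 3.1.** *Let $y_1,\dots,y_k$ be unit vectors and let $w$ be standard Gaussian. The probability that $w$ splits them is at most*
$$2\,\mathbb E\max_i|\langle w,y_i-y_1\rangle|\le2\sqrt{2\ln 2k}\,\max_i|y_i-y_1|.$$

*Proof.* If some $|y_i-y_1|>1$, the first expression exceeds $1$. Otherwise $\langle y_i,y_1\rangle\ge1/2$ for all $i$. Write $w=ty_1+w^\perp$ and $M=\max_i|\langle w^\perp,y_i-y_1\rangle|$. Splitting forces $|t|\le2M$. Since $t$ and $M$ are independent, this has probability at most $2\,\mathbb EM$. Jensen's inequality lets us replace $w^\perp$ by $w$. The displayed inequality is the usual bound on a Gaussian maximum. □

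## 4 RANK LIFTING WITH DEPTH

On a crowded set, few neurons of the first layer split the inputs. Our key lemma limits how quickly this fraction can grow from one layer to the next.

**Lemma 4.1.** *Let $k\ge2$ vectors $y_1,\dots,y_k\in\{\pm1\}^n$ agree outside a set of $h$ coordinates. A neuron with i.i.d. symmetric weights splits them with probability at most $C\sqrt{(h/n)\ln k}$.*

We prove the lemma in Section 4.2. It yields the following lower bound.

**Theorem 4.2.** *Let $R\le1/4$. For every symmetric sign network there is a $\theta$-separated set that it lifts with probability at most*
$$C\min\Big\{n_1\theta^{\beta_1},\ \dots,\ n_L\theta^{\beta_L},\ \frac{n_LR^{\beta_L}\ln k}{k}\Big\}.$$

*Proof.* It suffices to bound the success probability on a uniformly random rotation of $X^\circ$. Let $p_l$ be the probability that a given neuron of layer $l$ splits the inputs.

Because of the rotation, a nonzero weight vector of the first layer has a uniform direction relative to the data. Lemma 3.1 and (2) therefore give $p_1\le KR$, where $K=C\ln k$.

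The columns of $Y_l$ agree outside the splitting neurons, whose expected fraction is $p_l$. If the constant in $K$ is large enough, Lemma 4.1 and Jensen's inequality give $p_{l+1}\le\sqrt{Kp_l}$. By induction $p_l\le KR^{\beta_l}$. Markov's inequality bounds the success probability by $n_Lp_L/(k-1)$, which gives the last term.

Now apply the same argument to the pair $\{x_1,x_2\}$. Here $K$ is an absolute constant and $\theta$ takes the place of $R$. A neuron of layer $l$ thus splits the pair with probability at most $C\theta^{\beta_l}$. If no neuron of that layer does so, the two columns coincide in all later layers. This gives the other terms. □

The rest of the section proves Lemma 4.1 and shows how closely these bounds can be attained.

### 4.1 Warm-up: Two inputs

Let two vectors at angle $\varphi\in[0,\pi]$ enter a Gaussian layer of width $n$. Their images differ in $h\sim\operatorname{Bin}(n,\varphi/\pi)$ coordinates. The cosine of the new angle $\varphi'$ is $1-2h/n$, so
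$$2\sqrt{h/n}\le\varphi'\le\pi\sqrt{h/n}. \tag{3}$$

Let $\psi$ and $\psi'$ be the line angles before and after the layer. Both $h$ and $n-h$ are binomial with mean at least $n\psi/\pi$. If both are at least $n\psi/4$, then $\psi'\ge\sqrt\psi$. The Chernoff bound gives
$$\mathbb P\big(\psi'<\sqrt\psi\big)\le2e^{-(1-\pi/4)^2n\psi/(2\pi)}\le2e^{-n\psi/140}. \tag{4}$$

### 4.2 Arbitrary symmetric weights

Write $Q(Z,\lambda)=\sup_t\mathbb P(Z\in[t,t+\lambda])$. The Kolmogorov–Rogozin inequality (Rogozin, 1961) states that independent real random variables satisfy
$$Q\Big(\sum_jZ_j,\lambda\Big)\le C\Big(\sum_j\big(1-Q(Z_j,\lambda)\big)\Big)^{-1/2}.$$

*Proof of Lemma 4.1.* We may assume $h\ge1$. Put $t=\lfloor n/h\rfloor$ and choose disjoint blocks $B_1,\dots,B_t$ of $h$ coordinates, where $B_1$ is the exceptional set. Let $v$ be the weight vector, and let $s_j$ be its Euclidean norm on $B_j$. Let $J$ be the position of $s_1$ when the $s_j$ are sorted in decreasing order, with ties broken at random. By exchangeability, $J$ is uniform on $\{1,\dots,t\}$.

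Condition on $J$ and on the absolute values of the weights. Their signs remain independent and uniform. If $s_1=0$ the neuron does not split, so suppose $s_1>0$.

Write $\langle v,y_i\rangle=Z+T_i$, where $T_i$ is the contribution of $B_1$. Splitting forces $|Z|\le M:=\max_i|T_i|$. The variables $Z$ and $M$ are independent. Since each $T_i$ is subgaussian, $\mathbb EM\le s_1\sqrt{2\ln2k}$.

Let $Z_j$ be the contribution of $B_j$ to $Z$. We have $\mathbb EZ_j^2=s_j^2$ and $\mathbb EZ_j^4\le3s_j^4$. By the Paley–Zygmund inequality and symmetry, each of the events $Z_j\ge s_j/2$ and $Z_j\le-s_j/2$ has probability at least $3/32$. Hence $Q(Z_j,s_1/2)\le29/32$ for the $J-1$ blocks that precede $B_1$, and so $Q(Z,s_1/2)\le C/\sqrt J$.

Covering $[-M,M]$ by intervals of length $s_1/2$, we obtain
$$\mathbb P(|Z|\le M)\le\frac C{\sqrt J}\Big(1+\frac{4\,\mathbb EM}{s_1}\Big)\le C\sqrt{\frac{\ln k}J}.$$
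Finally, $\mathbb EJ^{-1/2}\le2/\sqrt t$ and $t\ge n/(2h)$. □

### 4.3 Sufficient widths

Given the inputs $y_1,\dots,y_k$ of the last layer, a neuron with Gaussian weights $w$ produces the row $z(w)=(\operatorname{sign}\langle w,y_i\rangle)_{i\le k}$.

**Incremental construction.** Following Drago et al., we add these rows one at a time. Suppose $z(w)$ leaves every subspace of codimension $r$ with probability at least $\alpha_r$. The number of rows needed for rank $k$ is then stochastically dominated by a sum $T$ of independent geometric variables, with
$$\mathbb ET=\sum_{r=1}^k\alpha_r^{-1},\qquad \operatorname{Var}T\le\sum_{r=1}^k\alpha_r^{-2}. \tag{5}$$
The following estimate is proved in Appendix A.

**Lemma 4.3.** *Let $u\in\mathbb R^k$ have support $S\neq\emptyset$, and let $0<a\le1$. If $\sum_{i\ne j\in S}\psi(y_i,y_j)^{-1}\le|S|^2/a$, then $\mathbb P(\langle z(w),u\rangle\ne0)\ge a/40$.*

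**Theorem 4.4.** *A Gaussian sign network with*
$$n_l\ge420\,\theta^{-\beta_l}\ln(kL)\quad(l<L),\qquad n_L\ge960\,kR^{-\beta_L}$$
*lifts each $\theta$-separated set with probability at least $1-k^{-1/2}$.*

*Proof.* Put $\beta=\beta_L$. Apply (4) to every pair in each of the first $L-1$ layers. Except with probability $k^2L(kL)^{-3}\le1/k$, the inputs of the last layer satisfy $\psi(y_i,y_j)\ge\psi_{ij}^{\beta}$. Condition on such inputs.

A subspace of codimension $r$ is orthogonal to a vector whose support $S$ has size $s\ge r$. By (1), and because $\beta/m\le1/2$,
$$\sum_{i\ne j\in S}\psi_{ij}^{-\beta}\le s\sum_{t=1}^{s}\Big(\frac3{\theta t^{1/m}}\Big)^{\beta}\le\frac{6s^2}{(\theta s^{1/m})^{\beta}}.$$
Since $R<5$, Lemma 4.3 applies with $a=(\theta s^{1/m})^\beta/6$. We may thus take $\alpha_r=(\theta r^{1/m})^\beta/240$.

With $M=480\,kR^{-\beta}$, (5) gives $\mathbb ET\le M$ and $\operatorname{Var}T\le M/\alpha_1\le M^2/(2\sqrt k)$. By Chebyshev's inequality, $\mathbb P(T>2M)\le1/(2\sqrt k)$. The two failure probabilities add up to at most $k^{-1/2}$. □

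### 4.4 Fixed depth

For fixed $d$ and $L$ we can remove the logarithmic gap in the total size. We begin with the first layer.

**Lemma 4.5.** *Fix $\varepsilon\in(0,1)$, let $k$ be sufficiently large, and let $\theta\le k^{-9/10}$. If a Gaussian sign network lifts each $\theta$-separated set with probability at least $1/2$, then $n_1>(1-\varepsilon)\pi\ln k/\theta$.*

*Proof.* Choose $\lceil k/2\rceil$ unit vectors in $\mathbb R^3$ with line angles at least $1/(4\sqrt k)$, and give each a partner at angle $\theta$. Drop one point if $k$ is odd. For large $k$ the resulting set is $\theta$-separated.

A neuron splits a given pair with probability $a=\theta/\pi$. We may regard its weight vector as uniform in the unit ball of $\mathbb R^3$. Splitting a pair confines this vector to a slab of width $2\theta$. The slabs of two different pairs meet at an angle of at least $1/(4\sqrt k)$, so a neuron splits both pairs with probability at most $b=C\theta^2\sqrt k$.

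Suppose $n_1\le(1-\varepsilon)\pi\ln k/\theta$, and let $U$ count the pairs split by no neuron of the first layer. Then $\mathbb EU\ge k^{\varepsilon-o(1)}$. Two given pairs are both counted with probability at most
$$(1-2a+b)^{n_1}\le(1-a)^{2n_1}e^{2bn_1},$$
and $bn_1=O(k^{-2/5}\ln k)$. Hence $\operatorname{Var}U=o((\mathbb EU)^2)$. With probability $1-o(1)$, two columns coincide in every layer, which is a contradiction. □

**Theorem 4.6.** *Fix $d\ge3$ and $L\ge1$. There are $c,C>0$, depending only on $d$ and $L$, such that for all sufficiently large $k$ and all $\theta$,*
$$c\Big(\frac{\ln k}\theta+\frac k{R^{\beta_L}}\Big)\le N_L\le C\Big(\frac{\ln k}\theta+\frac k{R^{\beta_L}}\Big).$$

*Proof.* In this proof constants may depend on $d$ and $L$. The upper bound follows from Theorem 4.4. The bound $N_L\ge c\ln k/\theta$ follows from Lemma 4.5 if $\theta\le k^{-9/10}$, and from $N_L\ge k$ otherwise.

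It remains to show that $n_L\ge ckR^{-\beta_L}$ in any network that meets the definition of $N_L$. This is trivial for $R>1/4$. Assume $R\le1/4$ and take the inputs $X^\circ$.

Fix a pair $i\ne j$, and let $\varphi_l$ be its angle on entering layer $l$. Theorem 4.2 gives $1/n_l\le C\theta^{\beta_l}\le C\psi_{ij}^{\beta_l}$. Let $p=2d/\beta_L$. A binomial variable $h$ satisfies $\|h\|_p\le C(\mathbb Eh+1)$, so (3) yields
$$\|\varphi_{l+1}\|_p\le C\big(\|\varphi_l\|_p+1/n_l\big)^{1/2}.$$
By induction, $\|\varphi_L\|_p\le C\psi_{ij}^{\beta_L}$.

Let $G_i=\langle w,y_i\rangle/|y_i|$ be the normalized pre-activations of a neuron in the last layer. The preceding bound gives $\|G_i-G_j\|_p\le C|x_i-x_j|^{\beta_L}$.

For each $t\ge0$, take a $3R2^{-t}$-net of the inputs with at most $C2^{td}$ points, starting from $\{x_1\}$. Link each point of a net to a nearest point of the preceding net. The expected maximum of $K$ nonnegative variables is at most $K^{1/p}$ times their largest $L^p$ norm. Summing over the levels,
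$$\mathbb E\max_i|G_i-G_1|\le C\sum_{t\ge0}2^{td/p}(R2^{-t})^{\beta_L}\le CR^{\beta_L}.$$
By Lemma 3.1, the neuron splits the inputs with probability at most $CR^{\beta_L}$. Markov's inequality gives $1/2\le Cn_LR^{\beta_L}/(k-1)$. □

### 4.5 Arbitrary depth

To obtain the leading constants, we need almost every neuron of the last layer to raise the rank. For orthogonal inputs this follows from Komlós (1967). The next lemma, proved in Appendix A, requires only near-orthogonality. It therefore applies even when the preceding layer is much narrower than $k$.

**Lemma 4.7.** *Suppose $\cot\psi(y_i,y_j)\le\eta\le1/4$ for all $i\ne j$. If $V\subset\mathbb R^k$ is a subspace of codimension $r\ge k^{4/5}$, then*
$$\mathbb P(z(w)\in V)^2\le4\pi\eta+8k^{-1/10}.$$

**Theorem 4.8.** *Let $k\to\infty$, with $\theta$ and $d\ge3$ depending on $k$. If $d=o(\ln k)$, then*
$$N_*=(1+o(1))\Big(k+\frac{\pi\ln k}\theta\Big).$$
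*For arbitrary $d\ge3$ the same lower bound holds, and the upper bound holds with $2\pi$ in place of $\pi$.*

*Proof.* We start with the lower bound. If $\theta>k^{-9/10}$, it follows from $N_*\ge k$. Otherwise a network with $L\ge2$ has at least $n_1+k$ neurons, and Lemma 4.5 applies. For $L=1$ we have $R\le\theta\sqrt k\le1/4$, so Theorem 4.2 gives $n_1\ge c\sqrt k/(\theta\ln k)$. This is of larger order than both $k$ and $\ln k/\theta$.

For the upper bound, fix $\varepsilon\in(0,1)$ and put $\eta=\varepsilon^2/400$. We build the network in four steps, each of which succeeds with probability $1-o(1)$.

*Step 1) Distinguishing the inputs.* Take $n_1=\lceil(1+\varepsilon)\pi\ln k/\theta\rceil$. Columns $i$ and $j$ of $Y_1$ are collinear with probability at most $2e^{-n_1\psi_{ij}/\pi}$. By (1), at most $6^mk$ pairs have $\psi_{ij}\le2\theta$. The probability that some pair is collinear is therefore at most
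$$2\cdot6^mk^{-\varepsilon}+k^{-2\varepsilon},$$
which tends to zero if $d=o(\ln k)$. For general $d$, double $n_1$ and take a union bound over all pairs. In both cases the new line angles are at least $n_1^{-1/2}$.

*Step 2) Opening the angles.* Add $J=\lceil\log_2\ln n_1\rceil$ layers of width $\lceil420\sqrt{n_1}\ln(kJ)\rceil$. By (4), all line angles then exceed $1/2$, except with probability $1/k$.

*Step 3) Reaching near-orthogonality.* Add layers of width $\lceil\sqrt k\rceil$. By Hoeffding's inequality, with probability $1-o(1)$ such a layer replaces every pairwise cosine $\rho$ by $\frac2\pi\arcsin\rho$, with error at most $k^{-1/5}$. This map is odd, increasing and continuous, and it is smaller than $\rho$ on $(0,1)$. Its iterates therefore tend to zero uniformly on $|\rho|\le\cos(1/2)$. For large $k$, a number of layers depending only on $\varepsilon$ makes all cotangents of line angles at most $\eta$.

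*Step 4) Lifting.* Add a last layer of width $\lceil(1+\varepsilon)k\rceil$. For large $k$, Lemma 4.7 allows $\alpha_r=1-\varepsilon/5$ when $r\ge k^{4/5}$. Lemma 4.3 with $a=1$ allows $\alpha_r=1/40$ for the other $r$. By (5),
$$\mathbb ET\le(1+\varepsilon/4)k+40k^{4/5},\qquad \operatorname{Var}T=O(k),$$
so Chebyshev's inequality gives full rank with probability $1-o(1)$.

Steps 2 and 3 use at most $(n_1+k)^{1/2+o(1)}$ neurons. Letting $\varepsilon\to0$ completes the proof. □

## 5 SIGN VERSUS RELU

In this section $\sigma(t)=\max\{t,at\}$ with $0\le a<1$, so that $a=0$ gives ReLU. The weights are Gaussian and there are no biases. For one layer, the comparison suggested by Drago et al. holds on every input set, up to one unit of rank.

**Proposition 5.1.** *For any nonzero inputs, almost surely*
$$\operatorname{rank}\sigma(WX)\ge\operatorname{rank}\operatorname{sign}(WX)-1.$$

*Proof.* Fix a sign pattern $Y$ and let $A=\frac{1+a}2\mathbf 1\mathbf 1^T+\frac{1-a}2Y$. Then $\operatorname{rank}A\ge\operatorname{rank}Y-1$. Whenever $\operatorname{sign}(WX)=Y$, the matrix $\sigma(WX)$ equals the entrywise product $A\circ(WX)$.

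Regard this product as a polynomial function of an unrestricted matrix $W$. If all rows of $W$ equal a vector orthogonal to no input, the product is $A$ with its columns rescaled by nonzero numbers. Some minor of order $\operatorname{rank}A$ is therefore a nonzero polynomial, and it vanishes only on a null set. There are finitely many patterns $Y$. □

With more layers the worst-case comparison can reverse. The reason is the following counterpart of (4), proved in Appendix B.

**Lemma 5.2.** *Let $y,y'$ be nonzero vectors at angle $\varphi$. Let $\varphi'$ be the angle between $\sigma(Wy)$ and $\sigma(Wy')$, taken to be $0$ if either vanishes. For every width, $\mathbb E\varphi'\le\varphi$.*

**Theorem 5.3.** *Let $R\le1/4$ and $k\ge32$. A Gaussian network with activation $\sigma$, of any depth, that lifts $X^\circ$ with probability at least $1/2$ has at least $ck/(R\sqrt{\ln k})$ neurons.*

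*Proof.* Let $N$ be the number of neurons. Let $\varphi_l(i)$ be the angle between the images of $x_i$ and $x_1$ after $l$ layers, with the convention of Lemma 5.2. This is a nonnegative supermartingale that starts at no more than $3R$. By the maximal inequality, it ever exceeds $48R$ with probability at most $1/16$.

Let $S_l$ be the set of indices for which this has not happened by layer $l$. By Markov's inequality, $|S_L|\ge k/2$ with probability at least $7/8$.

Call a neuron of layer $l$ *useful* if no column entering that layer is zero and the neuron splits $S_{l-1}$. The set $S_{l-1}$ is determined by the earlier layers, so Lemma 3.1 applies conditionally on them. The number $U$ of useful neurons thus satisfies $\mathbb EU\le CNR\sqrt{\ln k}$.

Suppose the network lifts $X^\circ$. Then no column ever vanishes. On the columns in $S_L$, the row of a neuron that is not useful is a linear combination of rows of the preceding layer. Since these columns are independent at the output,
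$$|S_L|\le\operatorname{rank}X^\circ+U.$$
If also $|S_L|\ge k/2$, then (2) gives $U\ge k/4$. Therefore $1/2\le1/8+4\,\mathbb EU/k$, which proves the claim. □

A single layer comes within a factor $O(\sqrt{\ln k})$ of this bound on every $\theta$-separated set. By Theorem 4.4 and Proposition 5.1, $O(k/R)$ neurons reach rank $k-1$. By the $\theta/4\pi$ estimate of Becchetti et al. (2026), a further $O(1/\theta)=O(k/R)$ neurons supply the last dimension.

## 6 DISCUSSION AND OUTLOOK

In a shallow sign network, the number of inputs and their inverse separation multiply in the worst-case cost. Depth makes them add. The first layer pays for telling the inputs apart, the last layer pays for their number, and the layers in between have negligible size.

The depth needed for this is small but unbounded. Fix $d$ and let $\theta=k^{-\gamma}$ with $1/(d-1)<\gamma<1$. By Theorems 4.2 and 4.4, the least $L$ with $N_L\le k\ln k$ is $(1+o(1))\log_2\ln k$.

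Some gaps remain. When $d$ or $L$ grows with $k$, our bounds for a prescribed depth differ by a logarithmic factor. When $d$ is of order $\ln k$ or larger, we locate the coefficient of $\ln k/\theta$ only between $\pi$ and $2\pi$. Theorem 5.3 concerns plain bias-free networks, and does not cover the centered activations of Agarwal et al. (2021). Finally, all our statements concern exact rank. It would be interesting to know whether the same trade-off governs the smallest singular value of the feature matrix.

## A PROOFS OF LEMMAS 4.3 AND 4.7

We may assume that the $y_i$ are unit vectors. Let $g,h$ be independent standard Gaussian vectors and let $0<q<1/2$. Put
$$w=g,\qquad w'=g\cos\pi q+h\sin\pi q,\qquad D=\tfrac12\big(z(w)-z(w')\big).$$
Both $w$ and $w'$ are standard Gaussian, and $D$ has entries in $\{0,\pm1\}$.

**Lemma A.1.** *We have $\mathbb P(D_i\ne0)=q$. If $\psi=\psi(y_i,y_j)>0$, then*
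$$\mathbb P(D_iD_j\ne0)\le(1+\pi\cot\psi)\,q^2\le5q^2/\psi.$$

*Proof.* Let $\xi_i$ be the polar angle of $(\langle g,y_i\rangle,\langle h,y_i\rangle)$. It is uniform, and $D_i\ne0$ exactly when $\xi_i$ lies in a fixed set of measure $2\pi q$.

Let $\rho=\langle y_i,y_j\rangle$. Integrating out the two radii shows that the density of $(\xi_i,\xi_j)$ relative to the uniform law is $(1-\rho^2)F(\rho\cos(\xi_i-\xi_j))$, where
$$F(t)=\int_0^\infty\!\!\int_0^\infty ab\,e^{-(a^2+b^2)/2+tab}\,da\,db.$$
The function $F$ is increasing, and $F(0)=1$. The same integral over the whole plane is a Gaussian covariance, which gives
$$F(t)-F(-t)=\pi t(1-t^2)^{-3/2}.$$
The density is therefore at most $(1-\rho^2)F(|\rho|)\le1+\pi\cot\psi$. The last inequality of the lemma uses $\cot\psi\le1/\psi$ and $\psi\le\pi/2$. □

*Proof of Lemma 4.3.* Let $s=|S|$ and $q=a/(10s)$. Let $K$ be the number of $i\in S$ with $D_i\ne0$. By Lemma A.1,
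$$\mathbb P(K=1)\ge\mathbb EK-\mathbb E[K(K-1)]\ge sq-5q^2s^2/a=a/20.$$
If $K=1$, then $\langle D,u\rangle\ne0$. At least one of $z(w)$ and $z(w')$ is then not orthogonal to $u$. Since they have the same law, the claim follows. □

*Proof of Lemma 4.7.* Take $q=k^{-7/10}$. The correlation $\cos\pi q$ is positive, so $w$ and $w'$ can be realized as conditionally i.i.d. vectors given a common Gaussian component. Jensen's inequality then gives
$$\mathbb P(z(w)\in V)^2\le\mathbb P\big(z(w),z(w')\in V\big)\le\mathbb P(D\in V).$$

Let $P$ be the orthogonal projector onto $V^\perp$, and write $D^TPD=A+B$, where
$$A=\sum_iP_{ii}|D_i|,\qquad B=\sum_{i\ne j}P_{ij}D_iD_j.$$
We have $0\le P_{ii}\le1$, $\sum_iP_{ii}=r$ and $\sum_{i,j}|P_{ij}|\le k\|P\|_F=k\sqrt r$. Lemma A.1 yields
$$\mathbb EA=qr,\qquad \operatorname{Var}A\le qr+\pi\eta q^2r^2,\qquad \mathbb E|B|\le2q^2k\sqrt r.$$

If $D\in V$, then $A+B=0$, so $A\le qr/2$ or $|B|\ge qr/2$. By the inequalities of Chebyshev and Markov,
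$$\mathbb P(D\in V)\le\frac4{qr}+4\pi\eta+\frac{4qk}{\sqrt r}\le4\pi\eta+8k^{-1/10}.\qquad\square$$

## B PROOF OF LEMMA 5.2

By homogeneity we may take $y,y'$ to be unit vectors. Let $n$ be the width, and suppose first that $a>0$. If $n=1$, then $\varphi'$ equals $\pi$ with probability $\varphi/\pi$ and is zero otherwise, so the claim holds.

Let $n\ge2$. Take independent standard Gaussian vectors $g,h\in\mathbb R^n$ and put $g(s)=g\cos s+h\sin s$. The pair $(Wy,Wy')$ has the law of $(g(0),g(\varphi))$. Almost surely the curve $\sigma(g(s))$ avoids the origin. The angle $\varphi'$ is at most the length of its radial projection onto the sphere over $[0,\varphi]$.

The law of $(g(s),g'(s))$ does not depend on $s$. It is therefore enough to show that the projected curve has expected speed one at $s=0$. This speed is
$$v_\Delta(g,h)=\frac{|\Delta g\wedge\Delta h|}{|\Delta g|^2},\qquad \Delta=\operatorname{diag}\sigma'(g),$$
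where the numerator is the area of the parallelogram spanned by the two vectors.

For a fixed diagonal $\Delta$, the value $v_\Delta(g,h)$ is unchanged when the same coordinate of $g$ and $h$ changes sign. It is thus a function of $(|g_b|,\,h_b\operatorname{sign}g_b)_{b\le n}$. This family is independent of the signs of $g$, which determine $\Delta$. We may consequently compute the expectation with $\Delta$ held fixed.

For fixed invertible $\Delta$, the curve $\Delta g(s)$, $0\le s\le2\pi$, travels once around an ellipse centered at the origin. Its radial projection has length $2\pi$. By stationarity, $\mathbb Ev_\Delta=1$. This proves the lemma for $a>0$.

Finally, let $a\downarrow0$. Whenever both ReLU images are nonzero, the angles converge to the ReLU angle. In the remaining case the ReLU angle is zero by convention. Fatou's lemma gives the claim for $a=0$. □
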